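\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}

\title{Sharp limits for detecting a low-contrast planted community in heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yuan and Wen showed that a cycle-count test detects a planted community in a rank-one random graph when a signal-to-noise ratio $\kappa$, which depends on the node weights only through their Euclidean norm, tends to infinity. We determine how far this condition can be weakened when the ratio of the edge rates inside and outside the community tends to one and all edge probabilities are $o(\log^{-8}n)$. The weights are otherwise arbitrary, and the community may contain any expected fraction $r\in[1/n,1/2]$ of the nodes. We give an explicit functional $\Lambda$ of the weights for which the detection threshold is $\Lambda=1$. Above it, one parameter-free, exponential-time test is consistent. Below it, no test is consistent against the degree-matched version of the alternative. For small enough communities the lower bound also holds in the original model, after a vanishing perturbation of the weights. We deduce that, in the same sense, the best possible condition on the Euclidean norm is $\kappa>1-N^{-r\log(1/r)}$, where $N\to\infty$ is an explicit measure of the room for heterogeneity. Truncated power laws are extremal.
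\end{abstract}

\end{frontmatter}

\section{Introduction}

A community in a network is a set of nodes that are joined to each other more often than the rest of the network would suggest. Before searching for one, it is natural to test whether any exists. When degrees are heterogeneous, the usual null model gives node $i$ an unknown weight $W_i$ and joins $i$ and $j$ with probability proportional to $W_iW_j$. The difficulty of the test then depends on the whole weight vector $W$, and one would like to know how.

For equal weights, the detection boundary was found in \cite{AV14}. For unequal weights, Yuan and Wen \cite{YW21} proposed a polynomial-time test based on 3-cycles and 6-cycles. Its power tends to one when a Kesten--Stigum ratio $\kappa$, proportional to $\|W\|_2^2$, tends to infinity. They give no lower bound. Bogerd et al.\ \cite{BCHV21} showed that a scan test attains the sharp constant for communities of size $n^{o(1)}$, and for size $O(n^{1/2-\delta})$ under a restriction on the heterogeneity. Jin et al.\ \cite{JKTZ23} treated larger communities by matching the expected degrees under the two hypotheses. Their information-theoretic bounds assume $\max W_i\le C\min W_i$ and differ by a logarithmic factor. For two symmetric communities with weights, reconstruction is impossible below the Kesten--Stigum threshold \cite{GLM18}.

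A second line of work computes the limit of $n^{-1}$ times the Kullback--Leibler divergence in spiked matrix models and dense block models. This is done in \cite{LM19} for homogeneous noise, and in \cite{BR22,GKKZ22} for a fixed prior and block-constant or bounded noise profiles. Sparse priors with homogeneous noise are treated in \cite{BMR20}. Contiguity up to the recovery threshold is proved in \cite{EKJ20} for the spiked Wigner model and in \cite{MSS24} for sparse block models. These results do not cover general weights, for which the threshold can be decided by $o(n)$ heavy nodes.

In this paper, we find the exact threshold for every weight vector and every community fraction $r\in[1/n,1/2]$. We assume that the contrast between the community and the background tends to zero, and that edge probabilities are $o(\log^{-8}n)$. The upper bound holds in the model of \cite{YW21} and in its degree-matched version. The lower bound holds in the degree-matched version, and also in the original model if the community is small enough. When $r\to0$, the threshold is determined by a scan term from the heavy nodes \emph{plus} a Kesten--Stigum term from the remaining nodes. We then optimize over the weights and obtain the best possible replacement for the condition $\kappa\to\infty$, including its constant. Our test takes exponential time. We make no claim about efficient tests and report no experiments.

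\section{The Model and Main Result}

Let $W\in[0,1]^n$ and let $Z_1,\dots,Z_n$ be independent Bernoulli$(r)$ labels. In the model of \cite{YW21}, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent given $Z$, with
\begin{equation}\label{yw}
\PP(A_{ij}=1\mid Z)=W_iW_j\frac{(a-b)Z_iZ_j+b}{n}.
\end{equation}
The normalization $W_i\le1$ can always be reached by rescaling $a$ and $b$. Put
\[
p=\frac bn,\qquad \eps=\frac{a-b}{b},\qquad v=r(1-r),\qquad L=\log\frac1r,\qquad \rho=rL .
\]
The null hypothesis is that the edge probabilities are $pW_iW_j$ for some unknown $W$. We call this law $Q_W$. For $0\le\gamma\le r$, let $P_{W,\gamma}$ be the law of $A$ when
\begin{equation}\label{model}
\PP(A_{ij}=1\mid Z)=pW_iW_j\big(1+\eps(Z_i-\gamma)(Z_j-\gamma)\big).
\end{equation}
The case $\gamma=0$ is (\ref{yw}). The case $\gamma=r$ is degree matched as in \cite{JKTZ23}: each $A_{ij}$ has mean $pW_iW_j$, even given $Z_i$. The last factor in (\ref{model}) equals
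\begin{equation}\label{repar}
(1+\eps\gamma^2)\Big(1-\frac{\eps\gamma}{1+\eps\gamma^2}\Big)^{Z_i+Z_j}\Big(1+\frac{\eps Z_iZ_j}{(1-\eps\gamma(1-\gamma))^2}\Big).
\end{equation}
So, given $Z$, model (\ref{model}) is always an instance of (\ref{yw}), with $b$, $\eps$ and the community's weights changed by factors $1+O(\eps r)$.

All parameters may depend on $n$. We assume throughout that
\begin{equation}\label{ass}
0<\eps\to0,\qquad p\log^8n\to0,\qquad 1/n\le r\le1/2 .
\end{equation}
The hypotheses of \cite{YW21} force edge probabilities $o(n^{-1/3})$, so the second condition is milder than theirs. The first is a real restriction.

For $z\in\{0,1\}^n$ and $0\le s\le1$, let $|z|=\sum_iz_i$ and
\[
T_z(s)=\min_{0\le c\le1}\ \prod_{i<j:\,A_{ij}=1}\big(1+s(z_i-c)(z_j-c)\big).
\]
Our test statistic is
\begin{equation}\label{stat}
\Phi_n=\frac1{n(n+1)}\sum_{k=1}^n\ \sum_{z\in\{0,1\}^n}\binom{n}{|z|}^{-1}T_z(k/n).
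\end{equation}

\begin{Remark}
Averaging over the alternative and optimizing over the null is the idea of universal inference \cite{WRB20}, which is applied to networks in \cite{YWM26}. In (\ref{stat}), the single number $c$ takes the place of the $n$ unknown weights.
\end{Remark}

\subsection{Rationale of the Test Statistic and of the Threshold}

The minimum over $c$ makes the test valid without any condition on the weights.

\begin{Proposition}\label{valid}
If the edges are independent with probabilities $\theta_i\theta_j$, where $\theta_i\ge0$, then $\E\Phi_n\le1$. Hence rejecting when $\Phi_n\ge1/\alpha$ has level $\alpha$ for every $n$.
\end{Proposition}

The threshold is built from a one-node problem. Let $g\sim N(0,1)$ be independent of $Z_1$, and let $\phi(s)$ be the Kullback--Leibler divergence of the law of $\sqrt s(Z_1-r)+g$ from $N(0,1)$. With $w_i=\eps\sqrt p\,W_i$, define
\begin{equation}\label{Lam}
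D(m)=\sum_{i=1}^n\phi(mw_i),\qquad
\Lambda=\sup_{m>0}\frac{4D(m)}{m^2},\qquad
\kappa=v^2\|w\|_2^2 .
\end{equation}
Here $D(m)-m^2/4$ is the replica-symmetric potential of \cite{LM19,BR22,GKKZ22}, written for a rank-one profile. We do not divide it by $n$, because every scale of $m$ can matter. Multiplying $W$ by $c$ multiplies both $\Lambda$ and $\kappa$ by $c^2$.

The power condition of \cite[Theorem 2.3]{YW21} is $\lambda_n\to\infty$, and under (\ref{ass}) their $\lambda_n^2$ equals $(1+o(1))\kappa^3$. Their condition is therefore $\kappa\to\infty$. (The simplified form stated there amounts to $\kappa/\eps\to\infty$, which is the same only when $\eps\asymp1$.)

\begin{Proposition}\label{formula}
We always have $\Lambda\ge\kappa$. If $r\to0$ and $w_1\ge\dots\ge w_n$, then $\Lambda=(1+o(1))\Gamma$ uniformly in the weights, where
\begin{equation}\label{Gam}
\Gamma=\max_{0\le k\le n}\Big\{\frac{r}{4L}\,\frac{(w_1+\dots+w_k)^2}{k}+r^2\sum_{i>k}w_i^2\Big\}
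\end{equation}
and the first term is zero for $k=0$.
\end{Proposition}

The first term in (\ref{Gam}) is the signal-to-noise ratio of a scan confined to the $k$ heaviest nodes. The second is the Kesten--Stigum ratio of the other nodes.

\subsection{Main Results}

A test is a function $\psi_n(A)\in[0,1]$, and $P\psi_n$ denotes its rejection probability under $P$. The first theorem is the lower bound.

\begin{Theorem}\label{lower}
Suppose (\ref{ass}) holds and $\limsup\Lambda<1$. Let $\bar\kappa=\limsup\kappa$.

(i) If $\limsup Q_W\psi_n\le\alpha$, then
\begin{equation}\label{power}
\limsup P_{W,r}\psi_n\le\alpha+\sqrt{\frac{2\alpha\bar\kappa}{1-\bar\kappa}} .
\end{equation}
In particular, $P_{W,r}$ is contiguous to $Q_W$, and no test is consistent.

(ii) Suppose also that $nr^3\eps^2\to0$ and $\limsup\sup_{W'\in[0,1]^n}Q_{W'}\psi_n\le\alpha$. Then there are deterministic weights $W'$ with $(1-o(1))W\le W'\le W$ for which the power $P_{W',0}\psi_n$ in model (\ref{yw}) obeys the same bound.
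\end{Theorem}

By (\ref{repar}), part (i) limits any guarantee in model (\ref{yw}) that holds conditionally on typical labels and uniformly over nearby parameters. When $nr^3\eps^2\not\to0$, we claim no lower bound for power averaged over $Z$ with $\gamma=0$.

The next theorem shows that the constant $1$ is exact.

\begin{Theorem}\label{upper}
Suppose (\ref{ass}) holds and $\liminf\Lambda>1$. Then $P_{W,\gamma}(\Phi_n\ge n)\to1$ for every sequence $\gamma\in[0,r]$, and in particular in model (\ref{yw}).
\end{Theorem}

The last theorem gives the weakest sufficient condition that involves $W$ only through $\|W\|_2$. Let
\[
N=\frac{r(a-b)^2}{b\log(1/r)},\qquad \kappa^*=1-N^{-r\log(1/r)} .
\]
For $r\to0$, the value of $\Lambda$ at $W\equiv1$ is $(1+o(1))N/4$. So $N$ measures how far below their cap the weights of a critical graph can spread.

\begin{Theorem}\label{best}
Suppose (\ref{ass}) holds and $N\to\infty$. Then
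\begin{equation}\label{extremal}
\sup\{\kappa:\ W\in[0,1]^n,\ \Lambda\le1\}=(1+o(1))\,\kappa^* .
\end{equation}

(i) If $\liminf\kappa/\kappa^*>1$, then Theorem \ref{upper} applies, whatever the weights are.

(ii) For each fixed $c\in(0,1)$ there are weights $W_i\propto\max(i,n/N)^{-(1-\nu)/2}$, with $\nu\in\{0,\rho\}$, such that $\kappa/\kappa^*\to c$ and Theorem \ref{lower} applies. If $b=o(\sqrt n)$, these weights satisfy all the hypotheses of \cite[Theorem 2.2]{YW21}.
\end{Theorem}

\begin{Remark}
Among conditions on $\|W\|_2$, the condition of \cite{YW21} thus has the right order exactly when $\rho\log N$ stays away from zero, that is, when $r\gtrsim1/(\log N\log\log N)$. For smaller $r$, the critical value is $(1+o(1))\,r\log(1/r)\log N$. In that range $\bar\kappa=0$ in (\ref{power}), so below the threshold no test has asymptotic power above its level.
\end{Remark}

\subsection{Examples}

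Let $r\to0$. For constant weights, (\ref{Gam}) puts the threshold at $\kappa\sim4\rho$. For the example $W_i=i/n$ of \cite{YW21}, the maximum is attained near $k=2n/3$ and the threshold is $\kappa\sim\frac92\rho$. The worst weights need more. For instance, if $r=n^{-0.4}$, $b=n^{0.45}$ and $\eps=n^{-0.01}$, then $\kappa^*\sim0.03\,\rho\log n$. Here $nr^3\eps^2\to0$, so both bounds hold in model (\ref{yw}) itself.

Both terms of (\ref{Gam}) can be needed at once. Suppose $N\to\infty$ and $\rho\log N\to1$, and take $W_i^2=0.6\min\{1,n/(Ni)\}$. Then $\kappa\to0.6$, and the scan term is at most $0.6$ for every $k$. At $k=\lceil (n/N)\log N\rceil$ both terms tend to $0.6$. Hence $\Lambda\to1.2$, and the community is detectable although neither term reaches one.

\section{Proof of Main Results}

We write $\theta_i=\sqrt p\,W_i$, so that $w_i=\eps\theta_i$, and assume $w_1\ge\dots\ge w_n$. Inequalities involving asymptotic quantities are meant for large $n$, and $C$ denotes a constant.

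\subsection{Proof of Proposition \ref{valid}}

The case $\theta=0$ is trivial. Otherwise, given $z$, take $c=\sum_i\theta_iz_i/\sum_i\theta_i$. Then
\[
\E T_z(s)\le\prod_{i<j}\big(1+s\theta_i\theta_j(z_i-c)(z_j-c)\big)\le\exp\Big\{\frac s2\Big(\sum_i\theta_i(z_i-c)\Big)^2\Big\}=1 .
\]
The coefficients in (\ref{stat}) sum to one, and Markov's inequality gives the level. \qed

\subsection{Proof of Proposition \ref{formula}}

Let $X,X'$ be independent copies of $Z_1-r$, let $Y=\sqrt sX+g$, and let $\ell_s(y)=\E e^{\sqrt sXy-sX^2/2}$. Then $\phi(s)=\E\log\ell_s(Y)$. Let $h\le r\log(e/r)$ be the entropy of $X$.

\begin{Lemma}\label{scalar}
The function $\phi$ is nonnegative and nondecreasing, and
\begin{itemize}
\item[(a)] $\max\{vs/2-h,\ \frac14v^2s^2(1-vs)\}\le\phi(s)\le vs/2$;
\item[(b)] $\phi(s)\le\min\{\frac14v^2s^2e^{2s},\ s^2/8\}$;
\item[(c)] $\phi(s)\le r\{(s/2-L)_++1+\sqrt s\}$;
\item[(d)] $\E\log^2\ell_s(Y)\le2vs^2$.
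\end{itemize}
\end{Lemma}

\begin{proof}
Monotonicity follows from data processing.

(a) We have $\phi(s)=vs/2-I(X;Y)$, and the mutual information lies between $0$ and $\min\{h,\frac12\log(1+vs)\}$.

(b) Jensen's inequality gives $\ell_s\ge e^{-vs/2}$. Also
\begin{equation}\label{chi}
\E(\ell_s(g)-1)^2=\E e^{sXX'}-1\le\tfrac12v^2s^2e^s .
\end{equation}
The first bound follows from $y\log y-y+1\le(y-1)^2/(2\min(1,y))$. The second follows from $\phi(s)\le\log\E e^{sXX'}$ and Hoeffding's lemma.

(c) Direct calculation gives
\[
\phi(s)=-r^2s/2+\E\log\big(1-r+re^{sZ_1+\sqrt sg-s/2}\big).
\]
Given $Z_1=0$, the expectation is at most zero by Jensen's inequality. Given $Z_1=1$, it is at most $\log2+(s/2-L)_++\sqrt s$.

(d) For $s\le1$, use (\ref{chi}) and $y\log^2y\le(y-1)^2$. For $s\ge1$, note that
\[
-vs/2\le\log\ell_s(Y)\le\E\big[\sqrt sXY-sX^2/2\,\big|\,Y\big],
\]
since the gap in the second inequality is the divergence of the posterior from the prior. Finally, $\E(sX^2/2+\sqrt sXg)^2\le vs^2/4+vs$.
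\end{proof}

By (a) and (b),
\begin{equation}\label{smallm}
(1-mw_1)\kappa\le 4D(m)/m^2\le e^{2mw_1}\kappa .
\end{equation}
Letting $m\to0$ gives $\Lambda\ge\kappa$.

Now let $r\to0$, so that $h\sim rL$ and $v\sim r$. Assume $w\ne0$ and put $S_k=w_1+\dots+w_k$. For $k\ge1$, take $m=4hk/(vS_k)$. Then $vmw_i\le4h$ for $i>k$, so (a) gives
\[
\frac{4D(m)}{m^2}\ge\frac{v^2S_k^2}{4hk}+(1-4h)v^2\sum_{i>k}w_i^2 .
\]
Together with $\Lambda\ge\kappa$, this yields $\Lambda\ge(1-o(1))\Gamma$.

For the converse, fix $m$ and put $s_i=mw_i$ and $M=\max_{k\ge1}S_k^2/k$. If exactly $j$ of the $s_i$ exceed $y>0$, then $jy\le mS_j\le m\sqrt{Mj}$. Hence
\begin{equation}\label{weak}
\sum_{i:\,s_i>y}s_i\le m^2M/y .
\end{equation}
Note that $M\le4L\Gamma/r$. Let $k$ be the number of $s_i$ above $2L$. We split $D(m)$ into three parts.

The terms with $s_i\le1/L$ contribute at most $\frac14e^{2/L}m^2r^2\sum_{i>k}w_i^2$, by (b).

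The terms with $1/L<s_i\le L/4$ satisfy $\phi(s_i)\le r^{3/2}Ls_i$, by (b). By (\ref{weak}), they contribute at most $4\sqrt rL^3\Gamma m^2=o(\Gamma m^2)$.

For $s_i>L/4$ we have $1+\sqrt{s_i}\le4s_i/\sqrt L$. By (c) and (\ref{weak}), these terms contribute at most
\[
r\Big(\frac{mS_k}2-kL\Big)+\frac{64\,\Gamma m^2}{\sqrt L}\le\frac{m^2}{4}\cdot\frac{rS_k^2}{4Lk}+o(\Gamma m^2).
\]
Adding the three parts gives $\Lambda\le(1+o(1))\Gamma$. \qed

\subsection{Two Comparison Lemmas}\label{comp}

Here we assume $\Lambda\le2$. Put
\[
\zeta=\log^3n,\qquad m_0=\eps^{-1}\log^4n .
\]
By (\ref{ass}), we have $m_0w_1\to0$, $p\zeta\to0$ and $\zeta/\eps=o(m_0)$.

If $w_k>0$, Lemma \ref{scalar}(a) with $m=4h/(vw_k)$ gives $\Lambda\ge kv^2w_k^2/(4h)$. Summing the resulting bounds on $w_k^2$, we get $v\|w\|_2^2\le16\log^2(en)=o(\zeta)$. Let $\pi$ be the law of $(Z_i-r)_{i\le n}$. By Markov's inequality, the set
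\[
\X=\Big\{x\in\{-r,1-r\}^n:\ \sum_iw_i^2x_i^2\le\zeta,\ \ (w\cdot x)^2\le\zeta\Big\}
\]
has $\pi(\X)\to1$. We write $\pi_\X$ for the unnormalized restriction of $\pi$ to $\X$. The true centered labels are $x^*\sim\pi$, and $\E_*$ is expectation given $x^*$. For a pair $e=\{i,j\}$, let $p_e=\theta_i\theta_j$ and $u_e=u_e(x)=\eps x_ix_j$. The overlap is $R(x,x')=\sum_iw_ix_ix_i'$, and $R$ alone means $R(x,x^*)$.

Let $g_i$ and $g_{ij}$ be independent standard normal variables, and set
\[
H(x)=\sum_{i<j}\sqrt{w_iw_j}\,x_ix_jg_{ij},\qquad
\Sigma_m=\sum_i\log\ell_{mw_i}\big(\sqrt{mw_i}\,x_i^*+g_i\big).
\]
By Lemma \ref{scalar}(d) and Chebyshev's inequality, for $\eta>0$,
\begin{equation}\label{cheb}
\PP\big(|\Sigma_m-D(m)|>\eta m^2/2\big)\le4\zeta/(\eta m)^2 .
\end{equation}
For a finite measure $\mu$ on label vectors, define
\begin{align*}
\mathcal H_t(\mu)&=\int\exp\big\{\sqrt tH(x)-\tfrac t2\Var H(x)\big\}\,\mu(dx),\\
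\mathcal S_m(\mu)&=\int\exp\Big\{\sum_i\big(\sqrt{mw_i}\,x_ig_i-\tfrac12mw_ix_i^2\big)\Big\}\,\mu(dx).
\end{align*}
We measure the size of these integrals with $F(y)=y/(1+y)$, which is increasing, concave and subadditive on $[0,\infty)$.

The first lemma replaces edges by Gaussian variables one at a time, as in \cite{DAM17}. The usual third-moment error can be far larger than $m_0^2$. We avoid it by changing the variance slightly and proving only one-sided inequalities.

\begin{Lemma}\label{swap}
Fix distinct $t_0,t\in(0,1]$. Let the $\xi_e$ be independent, with $|\xi_e|\le1$, $|\E\xi_e|\le2p_e$ and $\Var\xi_e=(t_0+o(1))p_e$ uniformly in $e$. Put $V_x=\prod_e(1+u_e\xi_e)$ and $\mathcal B(\mu)=\int(V_x/\E V_x)\,\mu(dx)$. There is a constant $K=K(t_0,t)$ such that, for large $n$ and every finite measure $\mu$ on $\X$,
\begin{align*}
\E F(\mathcal B(\mu))&\le\E F\big(e^{K\zeta^2}\mathcal H_t(\mu)\big)&&\text{if }t<t_0,\\
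\E F(\mathcal B(\mu))&\ge\E F\big(e^{-K\zeta^2}\mathcal H_t(\mu)\big)&&\text{if }t>t_0.
\end{align*}
\end{Lemma}

\begin{proof}
The factor of $e$ in $V_x/\E V_x$ is $1+\tilde u_e(\xi_e-\E\xi_e)$, where $\tilde u_e=u_e/(1+u_e\E\xi_e)=u_e+O(p_eu_e^2)$. We replace these factors, one pair at a time, by
\[
\exp\big\{\sqrt{tp_e}\,u_eg_e-tp_eu_e^2/2\pm Kp_e^2u_e^4\big\},
\]
with the sign $+$ if $t<t_0$ and the sign $-$ otherwise. On $\X$ we have $\sum_ep_e^2u_e^4\le\zeta^2$. So it suffices to show that each replacement moves $\E F$ in the stated direction.

Condition on the variables of all other pairs. The integral then equals $z\langle\text{factor of }e\rangle$, for some $z\ge0$ and some probability average $\langle\cdot\rangle$ over $x$. Write it as $z(1+Y_0)$ before the replacement and as $z(1+Y_1)$ after it. We have
\[
\E F(z(1+Y))-F(z)=\frac{z}{(1+z)^2}\big(\E Y-F(z)\Psi(Y)\big),\quad
\Psi(Y)=\E\frac{Y^2}{1+F(z)Y}.
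\]
Let $\sigma_1=\sqrt{p_e}\,|\langle u_e\rangle|$ and $\sigma_2=p_e\langle u_e^4\rangle^{1/2}$, and take $n$ so large that $Kp\le1$. The constants below do not depend on $K$.

Since $Y_0=\langle\tilde u_e\rangle(\xi_e-\E\xi_e)=O(\eps)$, we have
\[
\E Y_0=0,\qquad \sqrt{\Psi(Y_0)}=(\sqrt{t_0}+o(1))\sigma_1+O(\sigma_2).
\]
Taylor's formula gives $|Y_1-\sqrt{tp_e}\langle u_e\rangle g_e|\le C\sigma_2e^{2|g_e|}$. Moreover, $|\log(1+F(z)Y_1)|\le|\log(1+Y_1)|\le\eps(|g_e|+2)$. Hence
\[
\pm\E Y_1\ge K\sigma_2^2/2,\qquad \sqrt{\Psi(Y_1)}=(\sqrt t+o(1))\sigma_1+O(\sigma_2).
\]
If $t<t_0$, then $\sqrt{\Psi(Y_1)}\le c\sqrt{\Psi(Y_0)}+C\sigma_2$ for a constant $c<1$. This gives $\Psi(Y_1)\le\Psi(Y_0)+C'\sigma_2^2$ with $C'=C^2/(1-c^2)$. If $t>t_0$, the same holds with $Y_0$ and $Y_1$ exchanged. In both cases $K=2C'$ gives the required inequality.
\end{proof}

The second lemma is a form of Guerra's interpolation, which was used for spiked matrices in \cite{KXZ16,EK18}. We derive it from Kahane's convexity inequality.

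\begin{Proposition}[\cite{K85}]\label{kahane}
Let $(X_k)$ and $(Y_k)$ be centered Gaussian vectors with $\E X_kX_l\le\E Y_kY_l$ for all $k,l$. Let $\mu_k\ge0$, and let $f$ be convex on $[0,\infty)$ with at most polynomial growth. Then
\[
\E f\Big(\sum_k\mu_ke^{X_k-\E X_k^2/2}\Big)\le\E f\Big(\sum_k\mu_ke^{Y_k-\E Y_k^2/2}\Big).
\]
\end{Proposition}

\begin{Lemma}\label{linear}
Let $t\in(0,1]$, $m>0$ and $\tau=m^2/(2t)+\zeta$, and let $G\sim N(0,\tau)$ be independent of $H$. For every finite measure $\mu$ on $\X$,
\[
\E F\big(e^{G-\tau/2}\mathcal H_t(\mu)\big)\le\E F(\mathcal S_m(\mu)).
\]
\end{Lemma}

\begin{proof}
On $\X$, the covariance of $H$ lies between $\frac12(R(x,x')^2-\zeta)$ and $\frac12R(x,x')^2$. So the covariance of $\sqrt tH+G$ is at least $\frac t2R(x,x')^2+\frac{m^2}{2t}\ge mR(x,x')$. The right side is the covariance of the field in $\mathcal S_m$. Apply Proposition \ref{kahane} with $f=-F$.
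\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We first prove (i), so $\gamma=r$. The likelihood ratio given labels $x$ is $V_x=\prod_e(1+u_e\xi_e)$, with $\xi_e=(A_e-p_e)/(1-p_e)$. Let $\LL=\int V_x\,\pi_\X(dx)$. Fix $\eta>0$ with $\Lambda\le1-20\eta$. As in \cite{EK18}, we split $\LL$ according to the overlap with the truth:
\[
\LL=\LL_0+\sum_m\LL_m .
\]
Here $\LL_0$ is the integral over $\{R<m_0\}$, $\LL_m$ is the integral over $\{m\le R<(1+\eta)m\}$, and $m$ runs through $m_0(1+\eta)^j$, $j\ge0$.

Let $R_k=\sum_iw_i\theta_i^{k-1}x_ix_i^*$, so that $R_1=R$. Expanding $p_e/(1-p_e)$ in powers of $p_e$ gives
\begin{equation}\label{annealed}
\E_*V_x=\prod_e\Big(1+\frac{p_eu_e(x)u_e(x^*)}{1-p_e}\Big)\le\exp\Big\{\frac12R^2+\frac12\sum_{k\ge2}R_k^2\Big\}.
\end{equation}

\noindent{\bf Small overlaps.}
Let $x$ and $x^*$ be independent with law $\pi$, and fix $\kappa_1\in(\bar\kappa,1)$. The variable $-x_ix_i^*$ is centered, has variance $v^2$ and is at most $v$. Any such variable has moment generating function at most $\cosh(sv)$ for $s\ge0$ \cite[Lemma 2]{H63}. Hence $\E e^{-sR}\le e^{\kappa_1s^2/2}$ for $s\ge0$. By (\ref{chi}) and $m_0w_1\to0$, we also have $\E e^{sR}\le e^{\kappa_1s^2/2}$ for $0\le s\le m_0/\kappa_1$. Therefore $\PP(|R|\ge y,\,R<m_0)\le2e^{-y^2/(2\kappa_1)}$ for all $y\ge0$. Integrating this tail, for $1<q<1/\kappa_1$,
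\[
\E\big[e^{qR^2/2};\,R<m_0\big]\le\frac{1+q\kappa_1}{1-q\kappa_1}.
\]
Given $x^*\in\X$, Hoeffding's lemma shows that $R_k$ is sub-Gaussian with variance proxy $p^{k-1}\zeta$. Let $q'=q/(q-1)$. Jensen's inequality with weights $2^{1-k}$ gives
\[
\E_*\exp\Big\{\frac{q'}2\sum_{k\ge2}R_k^2\Big\}\le\sum_{k\ge2}2^{1-k}\,\E_*e^{q'2^{k-1}R_k^2/2}\le(1-2q'p\zeta)^{-1/2}\to1 .
\]
Apply H\"older's inequality to (\ref{annealed}), and then let $q\downarrow1$ and $\kappa_1\downarrow\bar\kappa$. We obtain
\begin{equation}\label{small}
\limsup\E[\LL_0;\,x^*\in\X]\le C_0:=\frac{1+\bar\kappa}{1-\bar\kappa}.
\end{equation}

\noindent{\bf Large overlaps.}
For $x,x^*\in\X$ and $k\ge2$, the Cauchy--Schwarz inequality gives $|R_k|\le p^{(k-2)/2}\zeta/\eps$. Hence $\sum_{k\ge2}R_k^2=o(m_0^2)$. Given $x^*\in\X$, we have $\LL_m=\mathcal B(\mu)$, where $\mu$ is $(\E_*V_x)\,\pi_\X$ restricted to $\{m\le R<(1+\eta)m\}$. On this set $e^{mR-m^2}\ge1$. So, uniformly in $m$,
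\[
\mu\le\exp\big\{\big(\tfrac12(1+\eta)^2-1+o(1)\big)m^2\big\}\,e^{mR}\,\pi .
\]
Note that $\mathcal S_m(e^{mR}\pi)=e^{\Sigma_m}$. Take $t_0=1$ and $t=1/(1+4\eta)$, so that $\tau/2=(\frac14+\eta+o(1))m^2$. Lemmas \ref{swap} and \ref{linear}, with $\PP(G\ge0)=\frac12$, give
\[
\E_*F(\LL_m)\le2\,\E_*F\big(e^{\tau/2+K\zeta^2}\mathcal S_m(\mu)\big)\le2\,\E_*F\big(e^{\Sigma_m-(1/4-3\eta)m^2}\big).
\]
Since $D(m)\le(\frac14-5\eta)m^2$, subadditivity of $F$ and (\ref{cheb}) yield
\begin{equation}\label{large}
\E\Big[F\Big(\sum_m\LL_m\Big);\,x^*\in\X\Big]\le\sum_m\Big(2e^{-\eta m^2}+\frac{8\zeta}{\eta^2m^2}\Big)\to0 .
\end{equation}

\noindent{\bf The power bound.}
Fix $B>1$. We have $\min(y,B)\le(B+1)F(y)$, so (\ref{small}) and (\ref{large}) give
\[
\E_{Q_W}[\LL\min(\LL,B)]=\E[\min(\LL,B);\,x^*\in\X]\le C_0+o(1).
\]
Let $\LL'=\LL\,1\{\LL\le B\}$, which is at most $dP_{W,r}/dQ_W$. Then $\E_{Q_W}(\LL')^2\le C_0+o(1)$ and $\E_{Q_W}\LL'\ge1-C_0/B-o(1)$. By the Cauchy--Schwarz inequality,
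\begin{align*}
P_{W,r}\psi_n&\le Q_W\psi_n+\E_{Q_W}[\psi_n(\LL'-1)]+C_0/B+o(1)\\
&\le\alpha+\sqrt{\alpha(C_0-1+2C_0/B)}+C_0/B+o(1).
\end{align*}
Letting $B\to\infty$ proves (\ref{power}). The case $\alpha=0$ is contiguity.

\medskip\noindent{\bf Part (ii).}
Choose $\tilde\eps\le\eps$ and $\tilde p\le p$ with $\tilde\eps/(1-\tilde\eps v)^2=\eps$ and $\tilde p(1+\tilde\eps r^2)=p$. Let $\tilde P_{W'}$ be the degree-matched law with parameters $\tilde p,\tilde\eps,W'$. By (\ref{repar}), given $Z$ it is model (\ref{yw}) with weights $W_i'e^{-\delta Z_i}$, where $\delta=O(\eps r)$.

Choose $\omega\to0$ with $nr\delta^2/\omega^2\to0$. Let $W_i'=W_ie^{-\omega U_i}$, where the $U_i$ are independent with density $2\sin^2(\pi u)$ on $[0,1]$. The square root of this density is Lipschitz on $\mathbb R$ and has bounded support. So, given $Z$, the laws of $\omega U$ and $\omega U+\delta Z$ have squared Hellinger distance $O(|Z|\delta^2/\omega^2)$, and the mean of this bound tends to zero. Hence
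\[
\E_U\,P_{W',0}\psi_n=\E_U\,\tilde P_{W'}\psi_n+o(1).
\]
Part (i) applies to $\tilde P_{W'}$ along every sequence of realizations of $U$. Indeed, $\Lambda$ and $\kappa$ have only decreased, and the corresponding null is $Q_{W''}$ with $W''=\sqrt{\tilde p/p}\,W'$. So the right side obeys (\ref{power}). It remains to pick a realization at which $P_{W',0}\psi_n$ is at most its mean. \qed

\subsection{Proof of Theorem \ref{upper}}

Fix $\eta\in(0,1/100)$ with $\Lambda\ge1+40\eta$. Put $t=1/(1+4\eta)$ and $\beta=t^{2/3}$, so that $\beta^2<t<\beta$. We identify $z$ with $x=z-r$ and write $\bar T(s)=\int T_x(s)\,\pi(dx)$. Since $\pi(\{x\})\le\binom n{|z|}^{-1}$, we have $\Phi_n\ge\bar T(k/n)/(n(n+1))$ for $1\le k\le n$.

\medskip\noindent{\bf Reduction to bounded $\Lambda$.}
Lemma \ref{scalar}(b) gives $\Lambda\le\eps^2pn$, so $n\eps/\Lambda\to\infty$. We can therefore choose an integer $1\le k\le n$ for which $q=k/(n\beta\eps)$ satisfies $q\le1$ and $q\Lambda\to1+40\eta$. Keep each edge independently with probability $q$. The thinned graph follows (\ref{model}) with $qp$ in place of $p$, and hence with $q\Lambda$ in place of $\Lambda$.

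Let $\bar T'$ be the statistic of the thinned graph. The mean of a minimum is at most the minimum of the means, so $\E[\bar T'(\beta\eps)\mid A]\le\bar T(k/n)$. Thus $\bar T(k/n)\ge\bar T'(\beta\eps)/n$ with probability at least $1-1/n$. So we may assume that $\Lambda\to1+40\eta$, and it suffices to prove that $\bar T(\beta\eps)\ge n^5$ with probability tending to one.

The results of Section \ref{comp} now apply. By (\ref{smallm}), $4D(m)/m^2=(1+o(1))\kappa$ uniformly for $m\le m_0$. So we can choose $m\ge m_0$ with
\[
D(m)\ge(\tfrac14+5\eta)m^2 .
\]
Since $D(m)\le vm\|w\|_1/2$, this $m$ satisfies $m\le\eps\|\theta\|_1$. In particular, $\|\theta\|_1\to\infty$.

\medskip\noindent{\bf The Gaussian model.}
Apply Lemma \ref{linear} with $\mu=\lambda\pi_\X$, where $\lambda=e^{-(1/4+4\eta)m^2}$. On each side, the numerator of $F$ is $\lambda$ times a mixture of densities of Gaussian shifts. Changing measure accordingly, the right side is at most
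\[
\E F(\lambda\mathcal S_m(\pi))=\lambda\,\E\frac1{1+\lambda e^{\Sigma_m}}=o(\lambda),
\]
by (\ref{cheb}). On the left, the change of measure shifts $G$ by $\tau$. It shifts $\sqrt tH(x)$ by $t$ times the covariance of $H(x)$ and $H(x^*)$, which is at most $tR^2/2$. With $\mathcal H^*=\mathcal H_t(e^{tR^2/2}\pi_\X)$, the left side is thus at least
\[
\lambda\,\E\Big[\frac1{1+\lambda e^{G+\tau/2}\mathcal H^*};\,x^*\in\X\Big]\ge\frac\lambda4\,\PP\big(x^*\in\X,\ \lambda e^{\tau/2}\mathcal H^*\le1\big).
\]
As $\tau/2=(\frac14+\eta+o(1))m^2$, we conclude that
\begin{equation}\label{gauss}
\mathcal H^*\ge e^{(3\eta-o(1))m^2}\quad\text{with probability tending to one.}
\end{equation}

\noindent{\bf Back to the graph.}
Let $V_x=\prod_e(1+\beta u_eA_e)$. This is the product in $T_x(\beta\eps)$ at $c=r$. Let $y_i=x_i^*+r-\gamma$, so that $P_e:=\E_*A_e=p_e(1+\eps y_iy_j)$. For $x\in\X$ we have $\sum_iw_ix_iy_i=R+O(\sqrt\zeta)$ and $\sum_ep_e^2u_e^2\le\zeta^2/\eps^2$. Also
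\[
2\sum_eP_eu_e=\frac{(w\cdot x)^2-\sum_iw_i^2x_i^2}{\eps}+\Big(\sum_iw_ix_iy_i\Big)^2-\sum_iw_i^2x_i^2y_i^2 .
\]
Write $\Omega=R^2+m^2$. It follows that, uniformly in $x\in\X$ and $x^*$,
\begin{equation}\label{mean}
\log\E_*V_x=\sum_e\log(1+\beta P_eu_e)=\tfrac\beta2R^2+o(\Omega).
\end{equation}
Given $x^*$, the integral $I=\int e^{-2\sqrt\eps\,\Omega}V_x\,\pi_\X(dx)$ equals $\mathcal B(\mu)$ for $\xi_e=\beta A_e$ and
\[
\mu=e^{-2\sqrt\eps\,\Omega}(\E_*V_x)\,\pi_\X\ge e^{-o(m^2)}e^{tR^2/2}\pi_\X .
\]
The inequality uses $\beta>t$. Since $t>t_0=\beta^2$, Lemma \ref{swap} and (\ref{gauss}) give
\[
\E F\big(e^{-2\eta m^2}I\big)\ge\E F\big(e^{-(2\eta+o(1))m^2}\mathcal H^*\big)\to1 .
\]
Hence $I\ge e^{2\eta m^2}$ with probability tending to one.

\medskip\noindent{\bf The minimum over $c$.}
Let $|A|$ be the number of edges, and let $f(c)$ be the logarithm of the product in $T_x(\beta\eps)$. For small $\eps$ we have $f''\ge\beta\eps|A|$ on $[0,1]$. Also $f'(r)=-\beta\eps\Delta_x$, where
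\[
\Delta_x=\sum_{i<j}A_{ij}\frac{x_i+x_j}{1+\beta u_{ij}} .
\]
Therefore $T_x(\beta\eps)\ge V_x\exp\{-\eps\Delta_x^2/(2|A|)\}$. Call $x$ \emph{bad} if $\Delta_x^2>\eps^{-1/2}\Omega\|\theta\|_1^2$. By Chebyshev's inequality, $|A|\ge\|\theta\|_1^2/4$ with probability tending to one. On that event,
\begin{equation}\label{final}
\bar T(\beta\eps)\ge I-\int V_x1\{x\text{ bad}\}\,\pi_\X(dx).
\end{equation}

Fix $x\in\X$ and $x^*$, and tilt the law of $A$ by $V_x/\E_*V_x$. The edges remain independent, with probabilities $P_e(1+\beta u_e)/(1+\beta P_eu_e)$. The tilted mean of $\Delta_x$ is
\[
\sum_{i\ne j}\frac{P_{ij}x_i}{1+\beta P_{ij}u_{ij}}=(\theta\cdot x)\|\theta\|_1+(\theta\cdot y)\sum_iw_ix_iy_i+O\Big(\frac\zeta\eps\|\theta\|_1\Big).
\]
The error term covers the diagonal and the denominators; the latter contribute at most $C\eps\sum_{i,j}\theta_i^2x_i^2\theta_j^2$. Since $|\theta\cdot x|\le\sqrt\zeta/\eps$, the tilted mean is $O(\sqrt\Omega\,\|\theta\|_1)$.

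The summands of $\Delta_x$ are bounded by $3$, and their total variance is $O(\|\theta\|_1^2)$. Moreover, $\Omega\le2\eps^2\|\theta\|_1^2$, so the deviation that defines a bad $x$ is at most $\|\theta\|_1^2$. Bernstein's inequality shows that $x$ is bad with tilted probability at most $2\exp\{-\Omega/(C\sqrt\eps)\}$. By (\ref{mean}), $\E_*V_x\le e^{\Omega}$. So the last integral in (\ref{final}) has mean $o(1)$. Hence $\bar T(\beta\eps)\ge e^{2\eta m^2}-1\ge n^5$ with probability tending to one. \qed

\subsection{Proof of Theorem \ref{best}}

Note that $r^2\eps^2p=\rho N/n$ and $N\le b\le n$. Also $\kappa^*\ge\frac12\min(1,\rho\log N)$. We prove (\ref{extremal}) separately along the two subsequences below.

\medskip\noindent{\bf Case 1: $r\ge(\log N)^{-1/2}$.}
Here $\rho\log N\to\infty$ and $\kappa^*\to1$, so the upper bound follows from $\kappa\le\Lambda$. For the lower bound, take
\[
w_i^2=\frac{1}{v^2\log N\,\max(i,n/N)} .
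\]
Then $W_1^2=r/(v^2L\log N)\le1$ and $\kappa\to1$. Also $vM\le8/\sqrt{\log N}$, with $M$ as in (\ref{weak}). Lemma \ref{scalar}(a), (b) and (\ref{weak}) give $\Lambda\le e^{2y}\kappa+2vM/y$ for every $y>0$. Taking $y=(\log N)^{-1/4}$ yields $\Lambda\le1+o(1)$. Rescaling $W$ by a factor $1-o(1)$ finishes this case.

\medskip\noindent{\bf Case 2: $r<(\log N)^{-1/2}$.}
Now $\rho\to0$ and $\rho=o(\kappa^*)$. By Proposition \ref{formula} and rescaling, we may replace the constraint $\Lambda\le1$ by $\Gamma\le1$. Put $d_i=rw_i$ and $B_k=1-\sum_{i>k}d_i^2$. Then $\kappa=(1-r)^2\sum_id_i^2$, and the constraints read
\begin{equation}\label{constr}
d_i^2\le\rho N/n,\qquad B_0\ge0,\qquad d_1+\dots+d_k\le2\sqrt{\rho kB_k}\quad(1\le k\le n).
\end{equation}

For the lower bound, take
\[
d_i^2=\frac\rho n\max\Big(\frac in,\frac1N\Big)^{\rho-1}.
\]
Then $W_1^2=N^{-\rho}\le1$. Comparing sums with integrals gives
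\[
B_k\ge(k/n)^\rho,\qquad d_1+\dots+d_k\le2\sqrt{\rho k(k/n)^\rho},\qquad \sum_id_i^2\ge1-N^{-\rho}.
\]
So (\ref{constr}) holds and $\kappa\ge(1-o(1))\kappa^*$.

For the upper bound, let $d\ne0$ be nonincreasing and satisfy (\ref{constr}). Then $B_k>0$ and $kd_k^2\le4\rho B_k$ for $k\ge1$. Let $k_0=\lceil n/N\rceil$ and $\chi(k)=\sqrt k-k_0/\sqrt k$. By monotonicity, for $k\ge k_0$,
\[
\sum_{k_0<i\le k}d_i\le\frac{k-k_0}{k}\sum_{i\le k}d_i\le2\sqrt\rho\,\chi(k)\sqrt{B_k}.
\]
The sequence $d_i/B_i$ is nonincreasing, and $\chi(k_0)=0$. Summation by parts therefore gives
\[
J:=\sum_{i>k_0}\frac{d_i^2}{B_i}\le2\sqrt\rho\sum_{i>k_0}\frac{d_i}{B_i}\Big(\chi(i)\sqrt{B_i}-\chi(i-1)\sqrt{B_{i-1}}\Big).
\]
We have $\sqrt{B_i}-\sqrt{B_{i-1}}\le d_i^2/\sqrt{B_i}$ and $\chi(i-1)d_i\le2\sqrt{\rho B_i}$. So the bracket is at most $(\chi(i)-\chi(i-1))\sqrt{B_i}+2\sqrt\rho\,d_i$. Moreover,
\[
\sum_{i>k_0}(\chi(i)-\chi(i-1))^2\le\int_{k_0}^n\chi'(y)^2\,dy\le\tfrac14\log N+1 .
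\]
The Cauchy--Schwarz inequality now gives $J\le\sqrt{\rho J(\log N+4)}+4\rho J$, and hence $J\le(1+o(1))\rho\log N$. Since $B_n=1$ and $d_i^2/B_i\le4\rho$,
\[
\log\frac1{B_{k_0}}=-\sum_{i>k_0}\log\Big(1-\frac{d_i^2}{B_i}\Big)\le\frac J{1-4\rho}\le(1+o(1))\rho\log N .
\]
The first $k_0$ terms of $\sum_id_i^2$ add up to at most $2\rho$. By concavity of $y\mapsto1-e^{-y}$,
\[
\kappa\le2\rho+1-N^{-(1+o(1))\rho}\le(1+o(1))\kappa^* .
\]
This proves (\ref{extremal}).

\medskip\noindent{\bf Parts (i) and (ii).}
Suppose $\liminf\kappa/\kappa^*>1$. If $\Lambda\le1+o(1)$ along a subsequence, then the weights $W/\sqrt{\max(\Lambda,1)}$ contradict (\ref{extremal}). So $\liminf\Lambda>1$, which proves (i).

For (ii), multiply the weights constructed above by $\sqrt c$. Then $\kappa/\kappa^*\to c$ and $\limsup\Lambda\le c$. Now let $b=o(\sqrt n)$. Then $1\ll a\ll\sqrt n$, and at least $\lfloor n/N\rfloor\ge\sqrt n$ weights equal $W_1=N^{-o(1)}$. Hence $1\ll\|W\|_k^k\le\|W\|_2^2\le n$ for $3\le k\le12$. Finally, $p\|W\|_2^2=\kappa/(v\eps)^2\to\infty$, because $\kappa^*\ge\rho/2$. These are the hypotheses of \cite[Theorem 2.2]{YW21}. \qed

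\begin{thebibliography}{99}

\bibitem{AV14} Arias-Castro, E. and Verzelen, N. 2014. Community detection in dense random networks. \textit{Annals of Statistics}, 42: 940--969.

\bibitem{BMR20} Barbier, J., Macris, N. and Rush, C. 2020. All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. \textit{NeurIPS 2020}.

\bibitem{BR22} Behne, J. K. and Reeves, G. 2022. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. \textit{AISTATS 2022}. arXiv:2106.11950.

\bibitem{BCHV21} Bogerd, K., Castro, R. M., van der Hofstad, R. and Verzelen, N. 2021. Detecting a planted community in an inhomogeneous random graph. \textit{Bernoulli}, 27. arXiv:1909.03217.

\bibitem{DAM17} Deshpande, Y., Abbe, E. and Montanari, A. 2017. Asymptotic mutual information for the balanced binary stochastic block model. \textit{Information and Inference}, 6: 125--170.

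\bibitem{EK18} El Alaoui, A. and Krzakala, F. 2018. Estimation in the spiked Wigner model: a short proof of the replica formula. \textit{ISIT 2018}.

\bibitem{EKJ20} El Alaoui, A., Krzakala, F. and Jordan, M. 2020. Fundamental limits of detection in the spiked Wigner model. \textit{Annals of Statistics}, 48: 863--885.

\bibitem{GKKZ22} Guionnet, A., Ko, J., Krzakala, F. and Zdeborov\'a, L. 2022. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

\bibitem{GLM18} Gulikers, L., Lelarge, M. and Massouli\'e, L. 2015. An impossibility result for reconstruction in a degree-corrected planted-partition model. arXiv:1511.00546.

\bibitem{H63} Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58: 13--30.

\bibitem{JKTZ23} Jin, J., Ke, Z. T., Turner, P. and Zhang, A. R. 2023. Phase transition for detecting a small community in a large network. \textit{ICLR 2023}. arXiv:2303.05024.

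\bibitem{K85} Kahane, J.-P. 1985. Sur le chaos multiplicatif. \textit{Annales des Sciences Math\'ematiques du Qu\'ebec}, 9: 105--150.

\bibitem{KXZ16} Krzakala, F., Xu, J. and Zdeborov\'a, L. 2016. Mutual information in rank-one matrix estimation. \textit{IEEE Information Theory Workshop 2016}.

\bibitem{LM19} Lelarge, M. and Miolane, L. 2019. Fundamental limits of symmetric low-rank matrix estimation. \textit{Probability Theory and Related Fields}, 173: 859--929.

\bibitem{MSS24} Mossel, E., Sly, A. and Sohn, Y. 2024. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.

\bibitem{WRB20} Wasserman, L., Ramdas, A. and Balakrishnan, S. 2020. Universal inference. \textit{Proceedings of the National Academy of Sciences}, 117: 16880--16890.

\bibitem{YWM26} Yanchenko, E., Williams, J. P. and Martin, R. 2026. Universal Inference for model selection on networks. arXiv:2606.30981.

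\bibitem{YW21} Yuan, M. and Wen, Q. 2021. A practical test for a planted community in heterogeneous networks. arXiv:2101.05928.

\end{thebibliography}
\end{document}
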